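# Is Near-Out-of-Distribution Detection Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Out-of-distribution* (OOD) detection asks a classifier to recognize inputs from classes it was never trained on. Its learning theory is largely negative, and the feasibility of *near-OOD* detection, where the unknown classes resemble the known ones, has been posed as an open problem. We study this problem in the form used by open-set benchmarks: the classes are arbitrary, and the known ones are a random subset of them. First, we identify a combinatorial obstruction to learning, the *detachable array*. Then, we prove that it is the only obstruction. For every hypothesis space, near-OOD detection is learnable from in-distribution data alone if and only if the space does not contain arrays of all sizes. Up to universal constants, the height of the arrays determines how many classes are needed, and their width determines how many examples per class are needed and how much overlap costs. Lastly, we apply the theory to neural networks. The same feature network is learnable with metric or box heads and unlearnable with linear heads. For similarity-based detectors, the best risk and the best AUC can be learned under arbitrary overlap.

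## 1 Introduction

A classifier trained on *in-distribution* (ID) data will meet inputs from classes that it has never seen. OOD detection requires it to reject those inputs and still classify the rest. Detectors trained without any OOD data often do this well [5, 6], but existing theory does not predict their success.

Fang et al. [1, 2] founded the PAC theory of the problem and showed that it is not distribution-free. Even when ID and OOD supports are disjoint, fully-connected neural networks (FCNNs) are learnable only on finite feature spaces. Garov and Chaudhuri [3] showed that learning can fail for a realizable hypothesis space of VC dimension one. The positive results of these works restrict the distributions, for example through margins, density bounds or convexity. Fang et al. observed that their theorems suggest near-OOD detection may be unlearnable, and they left its feasibility open.

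These impossibility theorems let an adversary choose which classes are unknown. Standard open-set benchmarks instead take one collection of classes and split it at random [4, 5]. We adopt this as the meaning of "near": known and unknown classes come from a common pool. The known classes then carry information about the unknown ones. It is not clear that this information suffices, because an unknown class must be distinguished from all $K$ known classes at once, and there are only $K$ classes to learn from. We ask:

> *For which hypothesis spaces is near-OOD detection learnable from ID data alone? How many classes, and how many examples of each, are needed?*

**Main Results.** We answer the first question for every hypothesis space. Detachable arrays force every algorithm to err (Theorem 1), and the absence of arrays of a single size already yields an algorithm with polynomial sample complexity (Theorem 2). This gives a necessary and sufficient condition (Theorem 3).

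The arrays define a height $r$ and a width $w$, which answer the second question. Let $m$ be the number of examples per class, and let $\eta$ be the approximation error, which accounts for overlap. Under mild nondegeneracy conditions, the minimax risk has order

$$
\frac rK\quad(m\to\infty,\ \eta=0)
\qquad\text{and}\qquad
\frac wm+\sqrt{w\eta}\quad(K\to\infty).
$$

We then decide learnability for three kinds of neural detectors (Theorem 4). Finally, we prove an agnostic guarantee, in risk and in AUC, that holds for arbitrary class distributions (Theorem 5).

**Implications and Impacts of Theory.** First, near-OOD detection has a distribution-free theory in which arrays play the role of shattered sets. Second, classes and examples are separate resources, and neither can replace the other. Third, features that make every class linearly separable from all others do not guarantee learnability, while features with a common distance threshold do. Fourth, overlap does not prevent us from learning the best similarity-based detector.

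## 2 Learning Setups

Let $\mathcal X\subset\mathbb R^d$ be the feature space and $[n]=\{1,\dots,n\}$. A **pool** is a finite sequence $\mathcal P=(P_1,\dots,P_N)$ of distributions on $\mathcal X$, one for each class.

**Problem 1 (Near-OOD Detection).** Given a pool and $K<N$, draw distinct indices $c_1,\dots,c_K\in[N]$ uniformly at random. This *split* defines the domain

$$
D_{X_{\rm I}Y_{\rm I}}=\frac1K\sum_{i=1}^K P_{c_i}\otimes\delta_i,
\qquad
D_{X_{\rm O}}=\frac1{N-K}\sum_{c\notin\{c_1,\dots,c_K\}}P_c .
$$

The training set $S$ contains $m$ independent examples from each $P_{c_i}$, labeled $i$. From $S$ alone, an algorithm $\mathbf A$ outputs a function $\mathbf A(S):\mathcal X\to[K+1]$, where $K+1$ means OOD.

**Loss and Risks.** For $g:\mathcal X\to[K+1]$, let

$$
R^{\rm in}(g)=\Pr_{(x,y)\sim D_{X_{\rm I}Y_{\rm I}}}[g(x)\ne y],
\qquad
R^{\rm out}(g)=\Pr_{x\sim D_{X_{\rm O}}}[g(x)\ne K+1].
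$$

The $\alpha$-risk is $R^\alpha=(1-\alpha)R^{\rm in}+\alpha R^{\rm out}$. A bound on $R^{\rm in}+R^{\rm out}$ controls all $\alpha$-risks at once.

**Hypothesis Spaces and Pool Spaces.** Since the number of classes is not fixed, a hypothesis space is a set $\mathcal H\subset\{h:\mathcal X\to\mathbb N\cup\{*\}\}$, where $*$ means "no class". The pool space $\mathscr P_\eta$ consists of all pools for which there are $h\in\mathcal H$ and distinct $y_1,\dots,y_N\in\mathbb N$ with

$$
\frac1N\sum_{c=1}^N P_c\big(h(x)\ne y_c\big)\le\eta. \tag{1}
$$

The case $\eta=0$ is the realizable case. When $\eta>0$, the classes may overlap.

**Learnability.** The minimax risk is

$$
\epsilon(K,m,\eta)=\inf_{\mathbf A}\ \sup_{\mathcal P\in\mathscr P_\eta,\ N>K}\ \mathbb E\big[R^{\rm in}(\mathbf A(S))+R^{\rm out}(\mathbf A(S))\big].
$$

The expectation is over the split and $S$, and an empty supremum is $0$.

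**Definition 1 (Learnability).** Near-OOD detection is **learnable** for $\mathcal H$ if $\epsilon(K,m,0)\to0$ as $\min\{K,m\}\to\infty$. It is **robustly learnable** if $\epsilon(K,m,\eta)\to0$ as $\min\{K,m,1/\eta\}\to\infty$.

Throughout, $C$ denotes universal constants, and $\asymp$ denotes equality up to universal constant factors. We make the customary measurability assumptions. In particular, the set of finite tuples on which $\mathcal H$ can induce a given partition is measurable.

## 3 Detachable Arrays

Consider pairwise disjoint finite sets $B_1,\dots,B_k\subset\mathcal X$, each with at least two points. We call them *rows*, and we call each $p\in B_1\times\dots\times B_k$ a *transversal*.

**Definition 2 (Array).** A transversal $p$ is **detachable** if some $h\in\mathcal H$ is constant on each of the $2k$ sets

$$
B_1\setminus\{p_1\},\ \{p_1\},\ \dots,\ B_k\setminus\{p_k\},\ \{p_k\}
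$$

and takes $2k$ distinct values in $\mathbb N$ on them. A **$k\times s$ array** consists of $k$ rows of $s$ points for which every transversal is detachable.

Thus any one point of each row can be a class of its own, independently across rows. Deleting rows, or shortening all rows to a common length of at least two, preserves an array.

**Definition 3 (Height and Width).** The **height** $r$ of $\mathcal H$ is the supremum of all $k$ such that $k\times s$ arrays exist for every $s\ge2$. The **width** $w$ is the supremum of all $s$ such that $k\times s$ arrays exist for every $k\ge1$. If there is no such $k$ we set $r=0$, and if there is no such $s$ we set $w=1$.

**Condition 1 (Array Condition).** For some $k\ge1$ and $s\ge2$, $\mathcal H$ has no $k\times s$ array.

Let $\tau_k(M)$ be the largest number of detachable transversals of $k$ rows with at most $M$ points each. This is the growth function of our theory.

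**Lemma 1.** *Let $q\ge0$ and $s\ge2$. If $\mathcal H$ has no $(q+1)\times s$ array, then $\tau_k(M)\le s^k(kM^s+1)^q$ for all $k$ and $M$. Moreover, $\tau_{q+1}(M)=o(M^{q+1})$ as $M\to\infty$.*

## 4 Impossibility Theorems for Near-OOD Detection

We first show that arrays obstruct learning. We say that $\mathcal H$ **has spare points** if there are infinitely many points to which every $h\in\mathcal H$ gives a label in $\mathbb N$ shared with no other point. This property is used only to pad a small pool with additional classes.

> **Theorem 1 (Impossibility Theorem).** *Let $s\ge3$.*
>
> 1. *Suppose $\mathcal H$ has a $k\times s$ array. If $k=K$, or if $k<K$ and $\mathcal H$ has spare points, then*
> $$\epsilon(K,m,0)\ge\frac{k}{5K}\min\Big\{1,\frac{s-2}{5m}\Big\}.$$
> 2. *If $\mathcal H$ has a $2K\times s$ array, then for every $m$,*
> $$\epsilon(K,m,\eta)\ge\frac14\min\Big\{\frac18,\sqrt{(s-2)\eta}\Big\}-\frac1{8K}.$$

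In particular, if Condition 1 fails, then $\epsilon(K,m,0)\ge1/5$ for all $K$ and $m$. The bounds also hold for randomized algorithms.

## 5 When Near-OOD Detection Can Be Successful

**Sufficient Condition.** Our central result is the converse of Theorem 1.

> **Theorem 2.** *Suppose $\mathcal H$ has no $(q+1)\times s$ array, where $q\ge0$ and $s\ge2$. For all $K,m\ge2$ and $\eta\ge0$,*
> $$\epsilon(K,m,\eta)\le C\Big(\frac{(q+1)s\log K}{K}+\frac sm+\sqrt{s\eta}\Big).$$
> *Furthermore, $\lim_{m\to\infty}\epsilon(K,m,0)\le C(q+1)/K$.*

The algorithm keeps many examples of some known classes and a single example of others. An OOD test point is then exchangeable with the single examples, and an ID test point is exchangeable with the members of the large groups. We construct a rule that errs on few points of either kind. If the construction failed, we could alternately detach a point from a group and attach a different single point, and this process would produce more detachable transversals than Lemma 1 allows.

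**Necessary and Sufficient Condition.** Theorems 1 and 2 together characterize learnability.

> **Theorem 3.** *For every hypothesis space $\mathcal H$,*
> $$\text{learnability}\iff\text{robust learnability}\iff\text{Condition 1}\iff r<\infty\iff w<\infty.$$
> *When these hold, the following rates are optimal.*
>
> 1. *If $r\ge1$ and $\mathcal H$ has spare points, then $\lim_{m\to\infty}\epsilon(K,m,0)\asymp\min\{1,r/K\}$.*
> 2. *If $w\ge3$, then the lower and upper limits of $\epsilon(K,m,\eta)$ as $K\to\infty$ are both $\asymp\min\{1,\ w/m+\sqrt{w\eta}\}$.*

Even without spare points, the risk is at least $1/5$ when $K\le r$, and it is $O(r/K)$ for $r\ge1$ and large $m$.

## 6 Connecting Theory to Practice

**FCNN-based Hypothesis Spaces.** Let $\mathcal X=\mathbb R^d$. Fix a ReLU architecture with $W$ parameters, at least one hidden layer, and width at least four in every layer, including input and output. Its parameters range over all real values and define feature maps $\phi:\mathbb R^d\to\mathbb R^D$. We compare three ways to describe classes.

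- **Linear heads.** Choose $\phi$ and finitely many halfspaces $Q_y\subset\mathbb R^D$. Set $h(x)=y$ if $Q_y$ is the only one containing $\phi(x)$, and $h(x)=*$ otherwise. This models thresholded logits [5].
- **Box heads.** Use axis-parallel boxes in place of halfspaces, as in activation monitors [7].
- **Metric heads.** Include $h$ if there are $\phi$ and $\lambda$ such that, whenever $h(x),h(x')\ne*$, we have $h(x)=h(x')$ exactly when $\|\phi(x)-\phi(x')\|^2\le\lambda$. This models distance-based detection [6].

> **Theorem 4.** *Near-OOD detection is not learnable with linear heads. It is robustly learnable with metric heads and with box heads. For $K,m\ge2$, their minimax risks are respectively at most*
> $$C\Big(\frac{W^2\log K}{K}+\frac1m+\sqrt\eta\Big)
> \quad\text{and}\quad
> C\Big(\frac{DW^2\log W\log K}{K}+\frac Dm+\sqrt{D\eta}\Big).$$
> *For all three spaces, $\epsilon(1,m,0)\ge1/5$ for every $m$.*

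In the hard pools for linear heads, every split admits a maximum-logit detector with zero risk. The ID data do not reveal which detector it is.

**Score-based Hypothesis Spaces.** We now drop assumption (1). Divide the $m\ge2$ examples of class $i$ into a *reference* $a_i\in\mathcal X^{m-1}$ and a *probe* $x_i$. Let $\mathcal F$ be a set of similarity functions $f(x,a)\in\mathbb R$, and define the score $E_f(x)=\max_{i\le K}f(x,a_i)$. The detector $g_{f,\lambda}$ outputs the smallest maximizing index if $E_f(x)\ge\lambda$, and $K+1$ otherwise. We write ${\rm AUC}(f)$ for the probability that an ID input scores above an independent OOD input, with ties counted as $1/2$.

Let $v\ge1$ bound the VC dimensions of the two families

$$
(x,a)\mapsto\mathbf 1[f(x,a)\ge\lambda],
\qquad
(x,a,a')\mapsto\mathbf 1[f(x,a)\ge f(x,a')],
$$

indexed by $f\in\mathcal F$ and $\lambda\in\mathbb R$. For squared nearest-neighbor or class-mean distances in FCNN features, $v=O(mW^2)$ by [21].

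We estimate the OOD risk by treating each known class in turn as unknown:

$$
\widehat R^{\rm in}=\frac1K\sum_i\mathbf 1[g_{f,\lambda}(x_i)\ne i],
\qquad
\widehat R^{\rm out}=\frac1K\sum_i\mathbf 1\Big[\max_{j\ne i}f(x_i,a_j)\ge\lambda\Big].
$$

Let $\hat g_\alpha$ minimize $(1-\alpha)\widehat R^{\rm in}+\alpha\widehat R^{\rm out}$. Let $\hat f$ maximize the empirical AUC computed from the ID scores $E_f(x_i)$ and the surrogate OOD scores $\max_{j\ne i}f(x_i,a_j)$.

> **Theorem 5.** *For every pool with $N\ge2K\ge4$ and every $\alpha\in[0,1]$,*
> $$\mathbb E\Big[R^\alpha(\hat g_\alpha)-\inf_{f,\lambda}R^\alpha(g_{f,\lambda})\Big]\le C\sqrt{\frac{v\log K}{K}},$$
> $$\mathbb E\Big[\sup_f{\rm AUC}(f)-{\rm AUC}(\hat f)\Big]\le C\sqrt{\frac{v\log K}{K}}.$$

The comparator is chosen with knowledge of the actual OOD distribution, and two examples per class suffice. The difficulty is that one reference can change every term of $\widehat R^{\rm out}$, so the bounded-difference inequality gives no useful bound. We instead write this estimate exactly as an average of signed hold-out estimates.

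## 7 Discussion

**Understanding One-class Novelty Detection.** Height zero recovers classical positive-only learning [9, 10]. Suppose there is no $1\times s$ array and $K=1$. Reject $x$ exactly when some $h$ gives all training points one label in $\mathbb N$ and gives $x$ another. On realizable pools the OOD risk is zero. Fewer than $s$ of any $m+1$ points are detachable, so the ID risk is at most $s/(m+1)$ by symmetry. Hence there are three regimes: one class suffices when $r=0$, order $r$ classes are needed when $0<r<\infty$, and no number suffices when $r=\infty$.

**Understanding Earlier Impossibility Theorems.** When $r<\infty$, hard OOD classes may exist, but a pool cannot contain many. Take any realizable pool of $K+1$ classes, with $m$ large enough in terms of $K$ and $\mathcal H$. By Theorem 2, all but $O((r+1)/\gamma)$ choices of the unknown class give expected risk at most $\gamma$. This number does not grow with $K$.

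**Understanding Biased Splits.** If no split has more than $\rho$ times its uniform probability, our upper bounds increase by at most a factor $\rho$.

## 8 Related Work

**OOD Detection Theory.** The closest works are [1–3], which require success on every domain of a given space. We average over the split and, in exchange, characterize all hypothesis spaces without geometric or density assumptions. Positive-only learning is studied in [9, 10], and its proper version was recently characterized in [11]. Other guarantees use unlabeled test data [23, 24] or test-time labels [25]. Our algorithms use neither.

**Learning Across Classes and Tasks.** Held-out classes serve as surrogate OOD data in [8], and randomly sampled classes are used to study closed-set accuracy in [28]. Meta-learning also trades the number of tasks against examples per task [26, 27]. In Problem 1, there is only one $K$-way task.

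**Combinatorial and Statistical Tools.** An array with one row resembles a star [12], and arrays with many rows resemble the patterns that define dp-rank in model theory [13]. Lemma 1 applies the list version of Sauer's lemma [14, 15] and a theorem of Erdős [16]. Our algorithm builds on the one-inclusion method [17] and on output codes [18]. The alternating signs behind Theorem 5 are those of the Good–Toulmin estimator [19]. Maurer [20] studies leave-one-out estimation of uncovered mass for a fixed metric.

## 9 Conclusions and Future Works

Under random class splits, one combinatorial condition decides whether near-OOD detection is learnable. Its two parameters determine the need for classes, the need for examples and the cost of overlap. It remains to find efficient algorithms and the exact joint dependence on $K$ and $m$.

## A Limitations

Our characterization concerns Problem 1. It does not settle the question in [1] about arbitrary domain spaces, and it gives no guarantee for an OOD class chosen by an adversary. The algorithm of Theorem 2 is improper, uses the value of $\eta$, and is not computationally efficient.

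## B Proof of Lemma 1

Let $T\subset B_1\times\dots\times B_k$ be the set of detachable transversals. No projection of $T$ onto $q+1$ coordinates contains a product of $s$-element sets, since those sets would form an array.

**First**, let $F(k,q)$ be the maximum size of a set with this property when all $|B_i|\le M$. We have $F(0,q)=1$ for $q\ge0$, and we put $F(k,-1)=0$.

Let $T'$ be the projection of $T$ onto the first $k-1$ coordinates. For each $s$-element set $E\subset B_k$, let $T_E=\{p:\{p\}\times E\subset T\}$. The set $T_E$ has the same property with $q-1$ in place of $q$, and it is empty if $q=0$. A fiber of size $n$ satisfies $n\le s-1+\binom ns$, so $|T|\le(s-1)|T'|+\sum_E|T_E|$. Hence

$$
F(k,q)\le sF(k-1,q)+M^sF(k-1,q-1).
$$

Induction gives $F(k,q)\le s^k\sum_{i\le q}\binom kiM^{si}\le s^k(kM^s+1)^q$.

**Second**, let $k=q+1$, and view $T$ as a $k$-uniform hypergraph on at most $kM$ vertices. In a complete $k$-partite subhypergraph of $T$, each part lies in its own row. So $T$ contains none with parts of size $s$. For fixed $k$ and $s$, a $k$-uniform hypergraph on $n$ vertices with no such subhypergraph has $o(n^k)$ edges [16]; for $k=1$ this is immediate. ∎

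## C Proof of Theorem 1

In both parts we draw a random pool with $N=2K$ and bound the average risk. Every class has weight $1/K$ in either $R^{\rm in}$ or $R^{\rm out}$.

**Proof of the First Result.** Put $\gamma=\min\{1,(s-2)/(5m)\}$. In each row, call one point *heavy* and the other $s-1$ points *light*. Choose $p_i$ uniformly among the light points of row $i$, independently across rows. Row $i$ supplies two classes:

- a *point class* $\delta_{p_i}$;
- a *row class*, with mass $1-\gamma$ on the heavy point and mass $\gamma/(s-2)$ on each light point other than $p_i$.

Add $2K-2k$ point masses at spare points outside the array. The pool lies in $\mathscr P_0$.

With probability $K/(2(2K-1))\ge1/4$, row class $i$ is known and its point class is unknown. Fix such a split and condition on $S$. Let $U_i$ be the set of light points of row $i$ that do not occur in $S$. All values $p_i\in U_i$ give $S$ the same likelihood, so $p_i$ is uniform on $U_i$. The row class gives $U_i$ mass $\mu_i=\gamma(|U_i|-1)/(s-2)\le1$. On average over $p_i$, this mass is spread uniformly on $U_i$.

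Suppose the algorithm rejects a fraction $\beta$ of $U_i$. The two classes then contribute at least $(\beta\mu_i+1-\beta)/K\ge\mu_i/K$ to the expected risk. Finally,

$$
\mathbb E\mu_i=\gamma\Big(1-\frac{\gamma}{s-2}\Big)^m\ge\frac{4\gamma}5.
$$

Summing over the $k$ rows gives $k\gamma/(5K)$.

**Proof of the Second Result.** Put $u=\lfloor2K\min\{1/8,\sqrt{(s-2)\eta}\}\rfloor$ and $\gamma=u/(2K)$. Use $2K-u$ rows, each divided into one heavy point, one unused point and $s-2$ light points. Each row class has mass $1-\gamma$ on its heavy point and spreads mass $\gamma$ uniformly over its light points. Add $u$ point classes, located at uniformly random light points of $u$ distinct uniformly random rows.

Detach these $u$ points, and detach the unused point in every other row. The resulting hypothesis has average error $\gamma^2/(s-2)\le\eta$, so the pool lies in $\mathscr P_\eta$.

Condition on the split and $S$, and let $u'\le u$ be the number of unknown point classes. At least $K-2u\ge K/2$ rows have a known row class and no known point class. Each such row contains an unknown point class with conditional probability at least $u'/(2K)$, and its location is uniform among the light points.

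If the algorithm rejects a fraction $\beta$ of these light points, the row contributes at least

$$
\frac1K\Big(\gamma\beta+\frac{u'}{2K}(1-\beta)\Big)\ge\frac{u'}{2K^2}.
$$

Since $\mathbb Eu'=u/2$, the expected risk is at least $u/(8K)$. This implies the claim. ∎

## D Proof of Theorem 2

We need two lemmas. Fix integers $K,k\ge1$, $m\ge2$ and $b\ge0$, and write

$$
\tau=\tau_k(m),\qquad t=2b+k,\qquad L=2(K+1)(\tau^{1/k}+1)+tm.
$$

Let $z=(z_1,\dots,z_n)$ be a tuple of points, possibly with repetitions. A partition of $[n]$ is **valid** if both of the following hold:

- It has at most $K+1$ blocks, each of size at most $m$.
- After at most $b$ blocks are deleted, some $h\in\mathcal H$ is constant on the points of each remaining block, with distinct values in $\mathbb N$ on distinct blocks.

A **query** is an index $i$ together with a partition of $[n]\setminus\{i\}$. A partition of $[n]$ generates one query at each index, by deleting that index. An index is a *singleton* if it forms a block by itself.

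**Lemma 2.** *For every $z$, there is a rule that accepts or rejects each query such that, for every valid partition,*

1. *at most $t$ of the queries at its singletons are accepted;*
2. *at most $L$ of the queries at its other indices are rejected.*

*Proof.* Write $\pi\to_i\pi'$ if $i$ is not a singleton of $\pi$ and $\pi'$ is obtained by making it one. Start with two sets $\mathcal I$ and $\mathcal O$, each containing all valid partitions. Apply the following operations, one at a time, for as long as possible.

- Remove $\pi$ from $\mathcal I$ if at most $L$ indices $i$ satisfy $\pi\to_i\pi'$ for some $\pi'\in\mathcal O$.
- Remove $\pi'$ from $\mathcal O$ if at most $t$ indices $i$ satisfy $\pi\to_i\pi'$ for some $\pi\in\mathcal I$. When doing so, *mark* $(\pi',i)$ for each of these indices.

**First**, we prove that both sets end up empty. Suppose not. If $\mathcal I$ were empty, every member of $\mathcal O$ could be removed. So there is some $\pi_0\in\mathcal I$ when the process stops. Call its blocks of size at least three *groups*, and let $V$ be their union. At most $2(K+1)$ indices lie outside $V$.

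For $j=1,\dots,t$, perform two moves.

*Detach.* Choose $p_j$ uniformly among the indices that lie in a group containing none of $p_1,\dots,p_{j-1}$ and satisfy $\pi_{j-1}\to_{p_j}\pi_j'$ with $\pi_j'\in\mathcal O$. Since $\pi_{j-1}$ cannot be removed from $\mathcal I$, the number of choices is strictly greater than

$$
L-2(K+1)-tm=2(K+1)\tau^{1/k}. \tag{2}
$$

*Attach.* Choose $i\notin\{p_1,\dots,p_j\}$ and $\pi_j\in\mathcal I$ with $\pi_j\to_i\pi_j'$. This is possible because $\pi_j'$ cannot be removed from $\mathcal O$ and $j\le t$.

We claim that both $\pi_j'$ and $\pi_j$, restricted to $V$, consist of the original groups with $p_1,\dots,p_j$ detached. The detach move clearly maintains this. Since groups have at least three elements, the only indices of $V$ that can be singletons of $\pi_j'$ are $p_1,\dots,p_j$. The attach move therefore uses an index outside $V$ and leaves the restriction unchanged.

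Let $G_j$ be the group of $p_j$. In the valid partition $\pi_t'$, the $2t$ sets $G_j\setminus\{p_j\}$ and $\{p_j\}$ lie in distinct blocks. The blocks deleted in the definition of validity thus affect at most $b$ steps. Any $k$ unaffected steps give a detachable transversal of the point sets of their groups.

A uniformly random set of $k$ steps, chosen independently of the moves, is unaffected with probability at least

$$
\prod_{l=0}^{k-1}\frac{t-b-l}{t-l}\ge2^{-k}.
$$

Hence there are fixed $j_1<\dots<j_k$ such that $(p_{j_1},\dots,p_{j_k})$ is detachable with probability at least $2^{-k}$.

On the other hand, there are at most $(K+1)^k$ ordered choices of $k$ groups, and each has at most $\tau$ detachable transversals. Repeated points add nothing to this count, since a detached point occurs only once in its group. If $\tau=0$, this is already a contradiction. If $\tau>0$, then by (2) each tuple occurs with probability strictly below $(2(K+1))^{-k}/\tau$. The total is strictly below $2^{-k}$, again a contradiction.

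**Second**, we define the rule. Given a query at $i$, add the block $\{i\}$ to obtain a partition $\pi'$. Accept if $\pi'$ is not valid or $(\pi',i)$ is marked, and reject otherwise.

A valid $\pi'$ has at most $t$ marks, which proves the first property. For the second, let $\pi$ be valid with $\pi\to_i\pi'$, and suppose the query at $i$ is rejected. Then $\pi'$ is valid and $(\pi',i)$ is unmarked. So $\pi$ left $\mathcal I$ while $\pi'$ was still in $\mathcal O$. At that moment there were at most $L$ such indices $i$. ∎

Now fix a pool, a hypothesis $h\in\mathcal H$ and distinct labels $y_1,\dots,y_N\in\mathbb N$. Extend the split by a uniformly random unknown class $c_{K+1}$, and draw $m$ examples from each of the $K+1$ classes. Call class $i$ **spoiled** if one of its examples has $h(x)\ne y_{c_i}$. Let $\delta$ be the probability that more than $b$ classes are spoiled.

**Lemma 3.** *If $m$ is even, there is a deterministic algorithm, depending only on $\mathcal H,K,m,k,b$, with*

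$$
\mathbb E[R^{\rm in}+R^{\rm out}]\le C\Big(\frac{k+b}{K}+\frac{1+\tau^{1/k}}{m}+\delta\Big).
$$

*Proof.* Define a distribution $\nu$ by $\nu(0)=3/8$, $\nu(1)=1/8$, and $\nu(j)=1/m$ for $m/2<j\le m$.

**Step 1: a randomized test.** Draw $n_1,\dots,n_K$ independently from $\nu$, and set $n_{K+1}=0$. Keep the first $n_i$ examples of class $i$. Given a test point $x$, sort it together with the kept examples in lexicographic order, breaking ties by independent uniform tags. This gives a tuple $z$. The position of $x$ and the partition of the kept examples by class form a query. Answer it with a rule from Lemma 2, chosen as a fixed function of the family of valid partitions of $z$.

**Step 2: a symmetric experiment.** For the analysis, draw $u_1,\dots,u_{K+1}$ independently from $\nu$, and keep $u_i$ examples of each of the $K+1$ classes. With probability at least $1-\delta$, their partition by class is valid. Treating any one kept example as the test point gives the same sorted tuple, so Lemma 2 bounds the total number of errors of each kind.

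This experiment is invariant under permutations of the classes and of the kept examples within a class. Thus, for every $y\in[K+1]$,

$$
e_1:=\Pr[u_y=1\text{ and the example of class }y\text{ is accepted}]\le\frac t{K+1}+\delta,
$$

$$
e_2:=\Pr[u_y>m/2\text{ and the last kept example of class }y\text{ is rejected}]\le\frac{2L}{(K+1)m}+\delta.
$$

**Step 3: comparison.** In Step 1, let $x$ be a fresh draw from $P_{c_y}$. Call the answer *wrong* if $\mathbf 1[\text{accept}]\ne\mathbf 1[n_y>m/2]$. Given the counts, and provided $n_y<m$, the data have the same law as in Step 2 with $u_y=n_y+1$ and $u_i=n_i$ for $i\ne y$.

The law of $(n_1,\dots,n_{K+1})$ is pointwise at most $\frac83\nu^{\otimes(K+1)}$. Raising a count from $0$ to $1$ divides its $\nu$-probability by $3$. Raising a count that lies strictly between $m/2$ and $m$ leaves its probability unchanged. Also $\Pr[n_y=m]\le1/m$. Therefore

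$$
\Pr[\text{wrong and }n_y\ne1]\le8e_1+\tfrac83e_2+\tfrac1m. \tag{3}
$$

**Step 4: decoding.** Given $S$ and $x$, output the label $y'\in[K+1]$ that minimizes

$$
\Delta(y')=\Pr\big[\mathbf 1[\text{accept}]\ne\mathbf 1[n_{y'}>m/2]\big],
$$

where the probability is over the counts and tags only. For two distinct labels, the indicators $\mathbf 1[n_{y'}>m/2]$ disagree with probability $1/2$. By the triangle inequality, the output equals the true label $y$ unless $\Delta(y)\ge1/4$.

The event $n_y=1$ contributes at most $1/8$ to $\Delta(y)$. By Markov's inequality, the output is therefore incorrect with probability at most eight times the right side of (3). Averaging over $y\le K$ bounds $\mathbb ER^{\rm in}$, and taking $y=K+1$ bounds $\mathbb ER^{\rm out}$. Substituting $t$ and $L$ completes the proof. ∎

*Proof of Theorem 2.* **First**, we prove the finite-sample bound. We may assume $s\eta\le1$, since otherwise the bound is trivial. Use only $m'$ examples per class, where $m'\ge2$ is the largest even integer not exceeding $\min\{m,K,\sqrt{s/\eta}\}$. Then

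$$
\frac s{m'}\le2\Big(\frac sm+\frac sK+\sqrt{s\eta}\Big),
\qquad m'\eta\le\sqrt{s\eta}.
$$

Set $k=1+\lceil q\log_2(K^{s+1}+1)\rceil$ and $b=\lceil6(K+1)m'\eta+\log_2K\rceil$. If $k>K$, the bound is again trivial. Otherwise, Lemma 1 gives $\tau_k(m')^{1/k}\le2s$.

Take $h$ and the labels from (1). Let $\rho_c$ be the probability that $m'$ examples of $P_c$ include an error of $h$. The average of the $\rho_c$ is at most $m'\eta$. If $b>K+1$, then $\delta=0$. Otherwise, Maclaurin's inequality shows that the expected product of $\rho_c$ over $b$ distinct random classes is at most $(m'\eta)^b$. Hence

$$
\delta\le\binom{K+1}{b}(m'\eta)^b\le\Big(\frac{e(K+1)m'\eta}{b}\Big)^b\le2^{-b}\le\frac1K.
$$

Lemma 3 now gives the stated bound.

**Second**, for $\eta=0$, take $b=0$ and $k=q+1$. Then $\delta=0$, and Lemma 1 gives $\tau_k(m)^{1/k}/m\to0$. Since $\epsilon(K,m,0)$ is nonincreasing in $m$, Lemma 3 gives the claimed limit. ∎

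## E Proof of Theorem 3

If there is no $k\times s$ array, then $r<k$ and $w<s$. If arrays of all sizes exist, then $r=w=\infty$. So the last three conditions are equivalent.

Condition 1 implies robust learnability by Theorem 2, and robust learnability implies learnability. If Condition 1 fails, Theorem 1 with $k=K$ and $s=5m+2$ gives $\epsilon(K,m,0)\ge1/5$ for all $K,m$. This proves the equivalences.

For the first rate, some $(r+1)\times s$ array is missing, so Theorem 2 applies with $q=r$. The lower bound is Theorem 1 with $k=\min\{r,K\}$ and $s=5m+2$.

For the second rate, some $(q+1)\times(w+1)$ array is missing. Letting $K\to\infty$ in Theorem 2 gives the upper bound. Both parts of Theorem 1 apply with $s=w$ for every $K$. Since $w-2\ge w/3$ and $\epsilon$ is nondecreasing in $\eta$, they give the lower bound.

The truncation at $1$, and the upper bounds when $K=1$ or $m=1$, follow from $\epsilon\le1$, which is attained by rejecting every input. ∎

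## F Proof of Theorem 4

We use the following result [21]. If membership in a family with $W$ real parameters is decided by $T$ arithmetic operations and comparisons, then its VC dimension is $O(WT)$. Hence some $v=O(W^2)$ bounds the VC dimensions of both

$$
(x,x')\mapsto\mathbf 1[\|\phi(x)-\phi(x')\|^2\le\lambda]
\quad\text{and}\quad
(x,x',l)\mapsto\mathbf 1[\phi_l(x)<\phi_l(x')].
$$

**Linear heads.** For any $k$ and $s$, let row $i$ consist of the points $x_{ij}=(i,i^2,j,j^2,0,\dots,0)$, $j\in[s]$. These coordinates are nonnegative, so some $\phi$ copies the first four of them. Given a transversal $(x_{i,p_i})_i$, there are affine functions of $\phi$ whose values at $x_{i'j}$ are

$$
\ell_i^{\pm}=-(i'-i)^2\pm s^{-2}\big((j-p_i)^2-\tfrac12\big).
$$

Both are negative outside row $i$. Within row $i$, $\ell_i^+$ is positive exactly when $j\ne p_i$, and $\ell_i^-$ is positive exactly when $j=p_i$. Neither is ever zero on the array. These $2k$ halfspaces detach the transversal, so Condition 1 fails.

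**Metric heads.** In a $k\times3$ array, the first two points of a row share a label exactly when the third is detached. The first family therefore shatters these $k$ pairs, so $k\le v$. Apply Theorem 2 with $q=v$ and $s=3$.

**Box heads.** Consider a $k\times4D$ array. A detached point is mapped outside a box that contains the features of the rest of its row. It is therefore the strict maximum or minimum of that row in some coordinate of $\phi$.

Thus each outcome of the at most $16kD^3$ comparisons within rows accounts for at most $(2D)^k$ transversals. Sauer's lemma gives $(4D)^k\le(2D)^k(16kD^3+1)^v$. Since $D\le W$, we obtain $k=O(W^2\log W)$. Apply Theorem 2 with $s=4D$.

**One known class.** On the points $(j,j^2,0,\dots,0)$, $j\in[s]$, one ReLU unit computes $\max\{0,1-(j-p)^2\}=\mathbf 1[j=p]$, and later layers can copy it. With this feature, each kind of head detaches point $p$. So $r\ge1$ in all three cases, and Theorem 1 gives $\epsilon(1,m,0)\ge1/5$. ∎

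## G Proof of Theorem 5

We first prove a concentration inequality that holds for every directed graph.

**Lemma 4.** *Let $G\in\{0,1\}^{2K\times2K}$ have zero diagonal, and let $I$ be a uniformly random $K$-element subset of $[2K]$. Put*

$$
z_i=\mathbf 1[G_{ij}=0\text{ for all }j\in I],
\qquad
Z=\sum_{i\in I}z_i-\sum_{i\notin I}z_i.
$$

*Then $\mathbb Ee^{\theta Z}\le2e^{5\theta^2K}$ for every $\theta\in\mathbb R$.*

*Proof.* Let $A$ be a uniformly random subset of $I$, and put $\chi_i=(-1)^{\sum_{j\in A}G_{ij}}$. Then $\mathbb E[\chi_i\mid I]=z_i$. Since $G_{ii}=0$, the sign $\chi_i$ is independent of the event $i\in A$, given $I$. Consequently,

$$
Z=\mathbb E[Y\mid I],
\qquad\text{where}\qquad
Y=2\sum_{i\in I\setminus A}\chi_i-\sum_{i\notin I}\chi_i
=3\sum_{i\in I\setminus A}\chi_i-\sum_{i\notin A}\chi_i.
$$

Now condition on $A$ instead, and write $a=|A|$. All signs are then fixed, and $I\setminus A$ is a uniformly random subset of $[2K]\setminus A$ of size $K-a$. Hence

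$$
\big|\mathbb E[Y\mid A]\big|=\frac{|K-2a|}{2K-a}\Big|\sum_{i\notin A}\chi_i\Big|\le|K-2a|.
$$

For a centered sum of $n$ values sampled without replacement from a population in $[-1,1]$, the moment generating function at $\theta$ is at most $e^{n\theta^2/2}$ [22]. Thus

$$
\mathbb E[e^{\theta Y}\mid A]\le e^{|\theta||K-2a|+9\theta^2K/2}.
$$

Since $K-2a$ is a sum of $K$ independent uniform signs, $\mathbb Ee^{|\theta||K-2a|}\le2e^{\theta^2K/2}$. Finally, Jensen's inequality gives $\mathbb Ee^{\theta Z}\le\mathbb Ee^{\theta Y}$. ∎

*Proof of Theorem 5.* **First**, we bound the error of $\widehat R^{\rm out}$. Draw $K$ distinct unknown classes uniformly at random, with a probe and a reference from each. Let $\widetilde R$ be the fraction of these new probes that $g_{f,\lambda}$ accepts. Given the split and $S$, its expectation is $R^{\rm out}$. Therefore

$$
\mathbb E\sup_{f,\lambda}|\widehat R^{\rm out}-R^{\rm out}|\le\mathbb E\sup_{f,\lambda}|\widehat R^{\rm out}-\widetilde R|.
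$$

List the $2K$ probe–reference pairs in a uniformly random order, and condition on the list. By exchangeability, the positions $I$ of the known classes form a uniformly random $K$-element set.

Each $(f,\lambda)$ defines a matrix by $G_{ij}=\mathbf 1[f(x_i,a_j)\ge\lambda]$ for $i\ne j$ and $G_{ii}=0$. For this matrix, $|\widehat R^{\rm out}-\widetilde R|=|Z|/K$. By Sauer's lemma there are at most $\Gamma=(4K^2+1)^v$ such matrices. For $\theta>0$, Lemma 4 gives

$$
\mathbb E\max_G|Z|\le\frac{\log(4\Gamma)}{\theta}+5\theta K.
$$

Optimizing $\theta$ yields

$$
\mathbb E\sup_{f,\lambda}|\widehat R^{\rm out}-R^{\rm out}|\le C\sqrt{\frac{v\log K}{K}}. \tag{4}
$$

**Second**, we bound the error of $\widehat R^{\rm in}$. Condition on the split and the references. The probes are independent, and $\widehat R^{\rm in}$ has mean $R^{\rm in}$.

On any $K$ probes, the predictions are determined by $K^2$ threshold tests and at most $K^3$ comparisons. So there are at most $(K^2+1)^v(K^3+1)^v$ loss vectors. Symmetrization and Massart's finite-class bound, which require only independence, give (4) for $\widehat R^{\rm in}$. The same argument applies to the empirical frequency of the event $E_f(x_i)\ge\lambda$.

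**Third**, the excess risk of $\hat g_\alpha$ is at most twice the uniform error of the empirical $\alpha$-risk. This proves the first inequality.

The two steps above also bound, uniformly in $f$, the Kolmogorov distances between the true and empirical score distributions, for both ID and OOD scores. The AUC is an average of tail probabilities of either score distribution. Replacing one distribution therefore changes it by at most the corresponding Kolmogorov distance. So the expected uniform error of the empirical AUC is at most $C\sqrt{v\log K/K}$, and $\hat f$ loses at most twice this amount. ∎
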